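\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tG}{\widetilde G}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}

\title{Robust Recovery in the Stochastic Block Model\\ with more than $\sqrt n$ Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Stochastic Block Model (SBM) on $n$ nodes has $K\gg\sqrt n$ communities, these can be recovered in polynomial time below the Kesten--Stigum threshold. Carpentier, Giraud, and Verzelen reached the threshold postulated by Chin, Mossel, Sohn, and Wein, up to a logarithmic factor, when the edge density is $n^{-\alpha}$ with $\alpha$ rational. Their estimator counts motifs, and its analysis requires a graph that follows the model exactly.

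We determine how much local corruption recovery can withstand in this regime. Let $d$ be the typical number of neighbours of a node within its community. An adversary who knows the graph and the communities inserts and deletes edges. We prove that:\\
1- A polynomial-time algorithm recovers the communities exactly despite $(1/2-\epsilon)d$ changes \emph{at every node}. It works for every $\alpha\in(0,1)$, even when the signal is a power of $\log n$ \emph{below} the postulated threshold;\\
2- No estimator, efficient or not, withstands $(1/2+\epsilon)d$ changes at every node.\\
The algorithm packs motifs instead of counting them. Its analysis rests on a Tur\'an-type theorem in random graphs for motifs of logarithmic size.
\end{abstract}

\section{Introduction}

Many networks contain groups of nodes that interact more often with each other than with the rest. The reference model for such data is the \emph{Stochastic Block Model} (SBM) of Holland, Laskey, and Leinhardt~\cite{HLL}. Each of $n$ nodes belongs to one of $K$ hidden communities. Two nodes are linked with probability $p=q+\lambda$ if they share a community, and with probability $q$ otherwise. For fixed $K$, Decelle, Krzakala, Moore, and Zdeborov\'a~\cite{DKMZ} predicted that efficient recovery becomes possible at the Kesten--Stigum (KS) threshold $n\lambda^2=K\lambda+K^2q$. The survey~\cite{Abbe} covers the work that followed.

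The picture changes when $K\gg\sqrt n$. Chin, Mossel, Sohn, and Wein~\cite{CMSW} went below the KS threshold in sparse graphs. They proposed a new threshold which, for $q\geq 1/n$ and up to logarithmic factors, reads
\begin{equation}\label{eq:new}
\lambda\asymp q^{1-\log_n(K)} .
\end{equation}
Carpentier, Giraud, and Verzelen~\cite{CGV1} proved that low-degree polynomials fail a polylogarithmic factor below~\eqref{eq:new}. In~\cite{CGV2}, they obtained exact recovery in polynomial time when $q\asymp n^{-\alpha}$ with $\alpha$ rational and $\lambda$ exceeds~\eqref{eq:new} by a factor of order $\log^{\alpha}(n)$. For irrational $\alpha$, their method needs either a further small power of $n$ in the signal or super-polynomial time. For a single planted community, the counterpart of~\eqref{eq:new} is the log-density threshold of Bhaskara et al.~\cite{BCCFV}. Fu and Sohn~\cite{FuSohn} proved a low-degree lower bound matching its exponent.

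A separate line of research asks whether recovery survives when an adversary modifies the graph. It covers monotone changes~\cite{FK}, edge corruptions~\cite{MMV,DDNS} and node corruptions~\cite{LM,DHLSS}; see~\cite{HHMRS} for recent progress. These algorithms operate above the KS threshold. At the threshold~\eqref{eq:new}, with $K$ polynomially larger than $\sqrt n$, the eigenvalues carrying the signal are polynomially smaller than the spectral norm of the noise. The estimator of~\cite{CGV2} relies there on counts of rare subgraphs, which a few edges can alter.

This paper shows that recovery at~\eqref{eq:new} is nevertheless highly robust. Set $d=n\lambda/K$, which is asymptotically the number of neighbours of a node within its community. Our contributions are:
\begin{enumerate}
\item A polynomial-time algorithm that recovers the communities exactly after $(1/2-\epsilon)d$ adversarial changes at every node. For $q=n^{-\alpha}$ and $K=n^{\chi}$ with any $\alpha,\chi\in(0,1)$, it only requires
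\[
\lambda\geq c\,q^{1-\chi}(\log n)^{-\chi(1-\alpha)} .
\]
\item A proof that the constant $1/2$ cannot be increased, whatever the running time.
\end{enumerate}
The main new feature is the optimal tolerance to corruption. The signal condition is also weaker than that of~\cite{CGV2}, and $\alpha$ need not be rational.

\paragraph{Organisation and notation.}
Section~\ref{sec:setting} defines the model and recalls the main theorem of~\cite{CGV2}. Section~\ref{sec:main} constructs our motifs and derives the main theorem from four propositions, which are proved in Sections~\ref{sec:motif}--\ref{sec:decode}.

We write $[D]=\{1,\dots,D\}$ and identify a graph with its edge set. For a graph $F$, the number of edges inside a node set $X$ is $e_F(X)$, the number of edges between disjoint sets $X,X'$ is $e_F(X,X')$, and the number of neighbours of $u$ in $X$ is $\deg_F(u,X)$. The induced subgraph on $X$ is $F[X]$. The notation $\|\cdot\|$ stands for the Euclidean or the operator norm, and $J$ is the all-ones matrix.

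\section{Setting and goal}\label{sec:setting}

\subsection{Stochastic block model and corruptions}

\paragraph{Stochastic Block Model.}
The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$. Given the labels, each pair $\{i,j\}$ is an edge of $G$ independently, with probability $q+\lambda\mathbf 1\{z_i=z_j\}$. The goal is to find the partition $\mathcal C^*$ of $[n]$ into communities. We write $R$ for the graph of between-community edges of $G$, and we set
\[
q=n^{-\alpha},\qquad K=n^{\chi},\qquad m=\frac nK,\qquad d=m\lambda,\qquad
\lambda_*=\frac{q^{1-\chi}}{(\log n)^{\chi(1-\alpha)}} .
\]
We fix $\xi,\epsilon\in(0,1/2)$ and assume throughout that
\begin{equation}\label{eq:range}
\xi\leq\alpha\leq1-\xi,\qquad \xi\leq\chi\leq1-\xi,\qquad \lambda_*\leq\lambda\leq 1-q .
\end{equation}
The exponents $\alpha,\chi$ may vary with $n$. All statements are for $n$ large enough in terms of the fixed constants, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform over~\eqref{eq:range}. Since $q^{1-\chi}=m^{-\alpha}$, we have
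\begin{equation}\label{eq:nu}
d\geq n^{\nu}\quad\text{and}\quad \lambda/q\geq n^{\nu},\qquad\text{where }\nu=\xi^2/2 .
\end{equation}

\paragraph{Corruptions.}
Let $\tG$ be a graph on $[n]$. A \emph{charged change} is an edge of $\tG\setminus G$, or a within-community edge of $G\setminus\tG$. We call $\tG$ a \emph{$\theta$-corruption} if each node is incident to at most $\theta d$ charged changes. Deleting between-community edges is free, and $\tG$ may depend arbitrarily on $(z,G)$. Bounding the changes node by node follows the notion of local resilience of Sudakov and Vu~\cite{SV}. The algorithm receives $\tG$ and, as in~\cite{CGV2}, the parameters $K,q,\lambda$.

\paragraph{Typical graphs.}
Let $A_C$ be the adjacency matrix of $G[C]$.

\begin{lemma}\label{lem:typical}
The event $\mathcal E$ that the following properties hold has probability $1-O(n^{-2})$.
\begin{itemize}
\item[(P1)] Each community has $(1+o(1))m$ nodes. In $G$, each node has $(1+o(1))d$ neighbours in its own community and $o(d)$ neighbours in each other community.
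\item[(P2)] For each community $C$, $\|A_C-pJ\|\leq d^{2/3}$.
\item[(P3)] For each $X\subset[n]$, $e_G(X)\leq|X|(3p|X|+6\log n)$ and $e_R(X)\leq|X|(3q|X|+6\log n)$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:nu}, (P1) follows from Chernoff's bound. Property (P2) follows from the matrix Bernstein inequality, with summands of norm at most $1$ and variance parameter at most $2d$. For (P3), a binomial variable exceeds $s$ with probability at most $2^{-s}$ when $s$ is at least six times its mean. Each bound thus fails for a given set of size $k$ with probability at most $n^{-4k}$, and there are at most $n^k$ such sets.
\end{proof}

Suppose that $\mathcal E$ holds and that $\tG$ is a $(1/2-\epsilon)$-corruption. Let $G_C=G[C]\cap\tG$ be the surviving graph of a community $C$. Then
\begin{equation}\label{eq:degrees}
\begin{gathered}
\deg_{G_C}(u,C)\geq(\tfrac12+\epsilon-o(1))d\ \text{ for }u\in C,\qquad
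\deg_{\tG}(u,C)\leq(\tfrac12-\epsilon+o(1))d\ \text{ for }u\notin C,\\
\text{and }\ \tG\setminus R\ \text{ has maximum degree at most }2d .
\end{gathered}
\end{equation}
By (P2), any disjoint sets $X,X'\subset C$ satisfy
\begin{equation}\label{eq:mixing}
e_G(X,X')\geq\lambda|X||X'|-o(md).
\end{equation}

\subsection{Theorem 3.3 from~\cite{CGV2}}

For a non-integer rational $r>1$, the main theorem of~\cite{CGV2} recovers $\mathcal C^*$ from the uncorrupted graph by counting a blown-up cycle. Its signal conditions are
\begin{equation}\label{eq:CGV}
\Big(\frac{\lambda^2}{2q(1-q)}\Big)^{r}\geq c_r\frac{K^2\log n}{n}
\qquad\text{and}\qquad
\lambda^r\geq c_r\frac{K\log n}{n}.
\end{equation}
Let $\chi\geq1/2$. Raising these inequalities to the powers $1-\chi$ and $2\chi-1$ and multiplying them gives $\lambda\geq q^{1-\chi}$. Hence~\eqref{eq:CGV} forces $\lambda/\lambda_*\to\infty$. Our goal is to recover $\mathcal C^*$ from any $(1/2-\epsilon)$-corruption as soon as $\lambda/\lambda_*$ exceeds a constant.

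We first explain the approach informally. Near the threshold, the count used in~\cite{CGV2} has polylogarithmic mean. The adversary can plant cliques of polynomial size, which contain far more copies of the motif. What he cannot create is many \emph{edge-disjoint} copies. Indeed, if a motif is too dense to occur in $R$, each copy uses an edge of $\tG\setminus R$, and there are at most $nd$ such edges. A maximal edge-disjoint packing therefore has few edges. If every sizeable subgraph of a community contains a motif, the packing also covers almost all the surviving community edges. Discarding the uncovered edges then removes most of the noise and little of the signal.

To see where $\lambda_*$ comes from, consider all motifs with $D$ nodes and about $rD$ edges. Up to factors $e^{O(D)}$, their expected number is $[(n/D)(Dq)^r]^D$ in $R$ and $[(m/D)(D\lambda)^r]^D$ in a community. We choose $r$ so that the first bracket is a small constant. With $D\asymp\log n$, the second bracket is large once $\lambda$ is a large multiple of $\lambda_*$.

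\section{Main Result}\label{sec:main}

\subsection{Construction of the random path with chords}

We use the following constants, which depend only on $\xi$:
\[
\bar r=2/\xi,\qquad \Delta=\lceil16\bar r\rceil,\qquad g=\lceil2\bar r/\xi\rceil,\qquad t_0=16\Delta^g,\qquad a=\bar r\,t_0 .
\]
Take a real number $r\in[1+\xi,\bar r]$ and an integer $D>t_0$, and set $k_t=\lfloor rt\rfloor-\lfloor r(t-1)\rfloor$. We build a random graph $H$ on $[D]$. For $t=2,\dots,D$:
\begin{enumerate}
\item Join $t$ to $t-1$.
\item If $t>t_0$, add $k_t-1$ \emph{chords} $\{s,t\}$, one after the other. Each time, $s$ is uniform among the nodes $s<t$ such that $t-s$ is odd and, in the current graph, $s$ has degree less than $\Delta$ and is at distance at least $g$ from $t$.
\end{enumerate}
A \emph{motif} is any possible outcome of this construction. A graph is \emph{motif-free} if none of its subgraphs is isomorphic to a motif. Spreading extra edges evenly is a classical way to obtain balanced graphs~\cite{RV}. It is also used for the caterpillars of~\cite{BCCFV} and the fasteners of~\cite{CGV2}.

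\begin{proposition}\label{prop:motif}
The construction is well defined. All motifs are bipartite, have maximum degree at most $\Delta$, and have the same number $L\leq rD$ of edges. Moreover:
\begin{itemize}
\item[(i)] For each $t\leq D$, $e_H([t])\geq rt-a$.
\item[(ii)] Any $k\geq3$ nodes span at most $1+r(k-2)-\xi$ edges of $H$.
\item[(iii)] Let $\pi$ be a uniform injection of $[D]$ into a set of size $m'\geq2D$, independent of $H$. Let $F$ be a graph on that set, with $j$ edges covering $k$ nodes. Then, for some $c_1$ depending only on $\xi$,
\[
\bbP[F\subset\pi(H)]\leq c_1^D\,(D/m')^k\,D^{-j}.
\]
\end{itemize}
\end{proposition}

\subsection{Packing motifs}

The next proposition says that one must delete nearly all the edges of a community to destroy its motifs.

\begin{proposition}\label{prop:turan}
For each $\eta\in(0,1)$ there exist $\delta\in(0,1)$ and $c_2$, depending only on $\xi$ and $\eta$, with the following property. Let $D=\lfloor\delta\log n\rfloor$ and $r\in[1+\xi,\bar r]$, and assume that
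\[
\lambda\geq c_2\,x_0,\qquad\text{where }x_0=D^{-1}(D/m)^{1/r}.
\]
Then, with probability $1-O(n^{-2})$, for every community $C$, every motif-free subgraph of $G[C]$ has at most $\eta md$ edges.
\end{proposition}

For one fixed motif, this is a case of the random Tur\'an theorem of Conlon and Gowers~\cite{CG} and Schacht~\cite{Schacht}. Our motifs grow with $n$, and a direct use of the container lemma of Campos and Samotij~\cite{CS} would cost a factor $L^2$ in $\lambda$. We borrow their hard-core point of view, and avoid this loss by exploiting the margin $\xi$ in~(ii).

We say that a graph $\Gamma$ is \emph{$\eta$-faithful} to a community $C$ if it contains all but at most $\eta md$ edges of $G_C$. Packing motifs produces a sparse faithful graph. From now on, ``polynomial time'' means time $n^{O(1)}$ with an exponent depending only on $\xi$.

\begin{proposition}\label{prop:prune}
For all $\eta,\kappa\in(0,1)$ there exist a constant $c_3$ and a randomized polynomial-time algorithm such that, if $\lambda\geq c_3\lambda_*$, the following holds with probability $1-O(n^{-2})$ over $(z,G)$. On any $(1/2-\epsilon)$-corruption, with probability $1-O(n^{-2})$ over its own randomness, the algorithm returns a graph $\Gamma$ of maximum degree at most $n^{\kappa}d$ that is $\eta$-faithful to every community.
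\end{proposition}

Most edges of $\Gamma$ may still be irrelevant, and they are no longer random. Such a graph is nonetheless sufficient.

\begin{proposition}\label{prop:decode}
There exist $\eta,\kappa\in(0,1)$, depending only on $\xi$ and $\epsilon$, and a deterministic polynomial-time algorithm with the following property. On $\mathcal E$, given any $(1/2-\epsilon)$-corruption $\tG$ and any graph $\Gamma$ of maximum degree at most $n^\kappa d$ that is $\eta$-faithful to every community, the algorithm returns $\mathcal C^*$.
\end{proposition}

Together, these propositions give the main theorem.

\begin{theorem}\label{thm:main}
Let $\xi,\epsilon\in(0,1/2)$. There exists $c=c(\xi,\epsilon)$ such that the following holds for $n$ large enough. Assume that $\alpha,\chi\in[\xi,1-\xi]$ and
\[
c\,\frac{q^{1-\chi}}{(\log n)^{\chi(1-\alpha)}}\leq\lambda\leq1-q .
\]
\begin{enumerate}
\item A randomized polynomial-time algorithm returns $\mathcal C^*$ with probability at least $1-1/n$, against every adversary who sees $(z,G)$ and produces a $(1/2-\epsilon)$-corruption.
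\item There is an adversary producing a $(1/2+\epsilon)$-corruption against which every estimator returns $\mathcal C^*$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, take $\eta,\kappa$ from Proposition~\ref{prop:decode}, compute $\Gamma$ by Proposition~\ref{prop:prune}, and run the algorithm of Proposition~\ref{prop:decode}. The total failure probability is $O(n^{-2})$.

For the second part, give each node an independent uniform sign. Delete each within-community edge joining opposite signs, independently with probability $\lambda/p$, and call the result $G^\circ$. The number of deletions at a node is binomial with parameters $n-1$ and $\lambda/(2K)$, so its mean is at most $d/2$. By~\eqref{eq:nu} and Chernoff's bound, $G^\circ$ is a $(1/2+\epsilon)$-corruption with probability $1-o(1)$. The adversary outputs $G^\circ$ in that case, and $G$ otherwise.

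The graph $G^\circ$ is an SBM with parameters $p,q$ and $2K$ cells, each indexed by a label and a sign. With probability $1-o(1)$ no cell is empty. On this event, given $G^\circ$ and the unlabelled partition into cells, $\mathcal C^*$ is a uniformly random pairing of the cells. Any estimator is thus correct with probability at most $1/(2K-1)+o(1)$.
\end{proof}

For $K\geq\sqrt n$ and $\alpha,\chi\in[\xi,1-\xi]$, Theorem~\ref{thm:main} covers all the parameters satisfying~\eqref{eq:CGV}. Its signal condition matches the low-degree lower bound of~\cite{CGV1} for the uncorrupted model, up to a polylogarithmic factor. We do not claim that the power of $\log n$ is optimal. Since between-community deletions are free, the theorem also applies when the between-community probabilities are arbitrary numbers in $[0,q]$. Insertions inside a community are charged, so the unlimited monotone adversary of~\cite{FK} is not covered. Finally, the exponent of the running time is large, and we have not tried to reduce it.

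\section{Proof of Proposition~\ref{prop:motif}}\label{sec:motif}

We have $1\leq k_t<r+1$. When the edge $\{t-1,t\}$ is added, node $t-1$ has degree less than $r+1<\Delta$. Together with the rule for chords, this keeps all degrees at most $\Delta$. Every edge joins nodes of opposite parity, and every cycle has length greater than $g$. The number of edges is deterministic, and it is at most $rt$ up to step $t$.

Consider the draw of a chord at $t>t_0$. At least $(t-1)/2$ earlier nodes have the right parity. At most $2rt/\Delta\leq t/8$ nodes have degree $\Delta$, and at most $\Delta^g\leq t/16$ are at distance less than $g$ from $t$. Hence
\begin{equation}\label{eq:choices}
\text{each chord at $t$ is drawn among at least $t/4$ nodes.}
\end{equation}

\paragraph{Proof of (i).}
For $t\leq t_0$ we have $rt-a\leq0$. For $t>t_0$ we have $e_H([t])=t_0-1+\lfloor rt\rfloor-\lfloor rt_0\rfloor\geq rt-a$.

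\paragraph{Proof of (ii).}
Let $X\subset[D]$ have $k\geq3$ nodes. If $k\leq g$, then $H[X]$ is a forest, so $e_H(X)\leq1+(k-2)\leq1+r(k-2)-\xi$.

If $k>g$, let $X_0$ consist of the $g$ smallest nodes of $X$. They span at most $g-1$ edges. Assign each edge of $H[X]$ to its larger endpoint, and split $X\setminus X_0$ into maximal intervals of integers. An interval $I$ receives at most $\sum_{t\in I}k_t\leq r|I|+1$ edges. Unless it is the first interval, it receives at most $r|I|$ edges, because the predecessor of its smallest node is not in $X$. Therefore
\[
e_H(X)\leq g+r(k-g)\leq rk-\xi g\leq r(k-2).
\]

\paragraph{Proof of (iii).}
We may assume that $k\leq D$ and $j\leq\bar rD$, as otherwise the probability is zero. Summing over the injections $\psi$ of the $k$ nodes of $F$ into $[D]$, we get
\[
\bbP[F\subset\pi(H)]\leq(2/m')^k\sum_\psi\bbP[\psi(F)\subset H].
\]
Group the injections according to the set $P\subset F$ of edges sent to pairs of consecutive integers. The set $P$ is a forest with $k-|P|$ components, so it corresponds to at most $D^{k-|P|}2^{|P|}$ injections.

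The other $j-|P|$ edges must be sent to chords. Fewer than $r$ chords are drawn at each node, so we may assume that fewer than $r$ are prescribed at each node. By~\eqref{eq:choices}, the prescribed chords $\{s,t\}$, $s<t$, are all present with probability at most
\[
\prod_{\{s,t\}}\frac{4r}{t}\leq D^{-(j-|P|)}\prod_{t=1}^D\Big(\frac{4rD}{t}\Big)^r\leq D^{-(j-|P|)}(12r)^{rD}.
\]
As $\sum_{P\subset F}2^{|P|}=3^j$, the claim follows with $c_1=2(36\bar r)^{\bar r}$. \qed

\section{Proof of Proposition~\ref{prop:turan}}\label{sec:turan}

We bound the generating function of motif-free graphs through the mean size of a random such graph. This is the occupancy method of Davies, Jenssen, Perkins, and Roberts~\cite{DJPR}.

\subsection{A lemma on hard-core measures}

Let $\Omega$ be a set of size $N$, and let $\bH$ be a random subset of $\Omega$ of size $L\geq2$. Let $\cD$ be the family of subsets of $\Omega$ that contain no possible value of $\bH$. For $x>0$ and $I\in\cD$, define
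\[
Z(x)=\sum_{I\in\cD}x^{|I|},\qquad \mu_x(I)=\frac{x^{|I|}}{Z(x)},\qquad \mathcal A(I)=\{e\in\Omega:\ I\cup\{e\}\in\cD\}.
\]
The lemma states that $\mathcal A(I)$ typically contains few values of $\bH$.

\begin{lemma}\label{lem:hardcore}
Assume that $\bbP[F\subset\bH]\leq\zeta x^{|F|-1}/N$ for all $F\subset\Omega$ with $|F|\geq2$. If $X\sim\mu_x$ is independent of $\bH$, then
\[
\bbP[\bH\subset\mathcal A(X)]\leq8^L\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
Call an ordered pair $(e,f)$ a \emph{conflict} of $Y\in\cD$ if $e,f\in\mathcal A(Y)$ and $Y\cup\{e,f\}\notin\cD$. In a conflict, $e$ and $f$ are distinct and lie outside $Y$.

\medskip\noindent\underline{Step 1: reduction to conflicts.}
Suppose that $\bH\subset\mathcal A(X)$. Since $X\cup\bH\notin\cD$, there is a minimal $S\subset\bH$ with $X\cup S\notin\cD$. It is disjoint from $X$ and has at least two elements $e,f$. Set $T=S\setminus\{e,f\}$ and $Y=X\cup T$. By minimality, $Y\in\cD$ and $(e,f)$ is a conflict of $Y$. Also, $\mu_x(X)=x^{-|T|}\mu_x(Y)$. A union bound over $(T,e,f)$ gives, with $Y\sim\mu_x$,
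\begin{equation}\label{eq:conflict}
\bbP[\bH\subset\mathcal A(X)]\leq\bbE\sum_{(e,f)\text{ conflict of }Y}w_{ef}(Y),
\end{equation}
where
\[
w_{ef}(Y)=\sum_{T\subset Y\setminus\{e,f\}}x^{-|T|}\,\bbP[T\cup\{e,f\}\subset\bH].
\]

\noindent\underline{Step 2: number of conflicts.}
For a conflict $(e,f)$ of $Y$, set $Y'=Y\cup\{e\}\in\cD$, so that $\mu_x(Y)=\mu_x(Y')/x$. Given $(Y',f)$, fix a possible value of $\bH$ inside $Y'\cup\{f\}$. It must contain $e$, because $Y\cup\{f\}\in\cD$. This leaves at most $L$ choices for $e$. The expected number of conflicts is thus at most $NL/x$.

\medskip\noindent\underline{Step 3: second moment of the weights.}
The family $\cD$ is closed under taking subsets, so $\bbP[T\subset Y]\leq x^{|T|}$ for every $T$. Let $\bH'$ be an independent copy of $\bH$. Expanding the square gives
\[
\sum_{e\neq f}\bbE\,w_{ef}(Y)^2\leq
\bbE\sum_{\substack{e,f\in\bH\cap\bH'\\ e\neq f}}\ \sum_{\substack{T\subset\bH\setminus\{e,f\}\\T'\subset\bH'\setminus\{e,f\}}}x^{-|T\cap T'|}.
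\]
Group the terms according to $F=(T\cap T')\cup\{e,f\}\subset\bH\cap\bH'$. Each group has at most $L^24^L$ terms. Conditioning on $\bH$ and applying the assumption to $\bH'$, we bound the right-hand side by
\[
L^24^L\ \bbE\sum_{F\subset\bH,\ |F|\geq2}x^{2-|F|}\cdot\frac{\zeta x^{|F|-1}}N\leq\frac{L^28^L\zeta x}{N}.
\]
By the Cauchy--Schwarz inequality and Step 2, the right-hand side of~\eqref{eq:conflict} is at most $(L^38^L\zeta)^{1/2}\leq8^L\sqrt\zeta$.
\end{proof}

\subsection{Application to the motifs}

We use the following consequence of a theorem of Fox and Sudakov~\cite{FS}.

\begin{lemma}[\cite{FS}]\label{lem:FS}
For all $\beta>0$ and $\Delta$ there exists $c_4>0$ such that the following holds. A graph with $m'$ nodes and at least $\beta\binom{m'}2$ edges contains at least $(c_4m')^D$ labelled copies of each bipartite graph with $D\leq c_4m'$ nodes and maximum degree at most $\Delta$.
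\end{lemma}

Set $\beta=\eta/52$ and $c_2=1/\beta$. Condition on labels for which all community sizes lie in $[m/2,2m]$, an event of probability $1-O(n^{-2})$. Fix a community $C$, of size $m'$. Let $\Omega$ be the set of its $N=\binom{m'}2\leq2m^2$ pairs, and let $\bH=\pi(H)$ as in Proposition~\ref{prop:motif}. Then $\cD$ is the family of motif-free graphs on $C$.

Let $F$ have $j\geq2$ edges covering $k$ nodes, with $\bbP[F\subset\bH]>0$. By~(ii), $k\geq2+(j-1+\xi)/r$. Since $(D/m)^{1/r}=Dx_0$, property~(iii) yields
\[
\bbP[F\subset\bH]\leq(2c_1)^D\,\frac D{m^2}\Big(\frac Dm\Big)^{\xi/r}x_0^{j-1}\leq\frac{\zeta x_0^{j-1}}N,
\qquad\text{with }\zeta=(2c_1)^Dn^{-\xi^3/3}.
\]
Here we used $m\geq n^\xi$, $\xi/r\geq\xi^2/2$ and $D\leq\log n$. So Lemma~\ref{lem:hardcore} applies for every $x\geq x_0$.

By Lemma~\ref{lem:FS}, any graph on $C$ with at least $\beta N$ edges contains $\bH$ with probability at least $c_4^D$. Hence, for $x\geq x_0$ and $X\sim\mu_x$,
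\[
\bbP\big[|\mathcal A(X)|\geq\beta N\big]\leq\big(8^{\bar r}\sqrt{2c_1}/c_4\big)^D\,n^{-\xi^3/6}\leq\beta ,
\]
provided that $\delta$ is small enough in terms of $\xi$ and $\eta$. It follows that $\bbE|\mathcal A(X)|\leq2\beta N$ for $x\geq x_0$.

For every $x>0$, we have $\bbP[e\in X]=x\,\bbP[e\in\mathcal A(X)\setminus X]$. Thus $(\log Z)'(x)=\bbE|X|/x\leq\bbE|\mathcal A(X)|$. Integrating from $Z(0)=1$, with the trivial bound $N$ below $x_0$, we get
\[
\log Z(3p)\leq(x_0+6\beta p)N\leq13\beta\lambda\cdot2m^2=\eta md/2,
\]
since $x_0\leq\beta\lambda$ and $p\leq2\lambda$. The probability that $G[C]$ has a motif-free subgraph with more than $\eta md$ edges is therefore at most
\[
\sum_{I\in\cD,\ |I|>\eta md}p^{|I|}\leq3^{-\eta md}Z(3p)\leq\exp(-\eta md/2).
\]
A union bound over the communities completes the proof. \qed

\section{Proof of Proposition~\ref{prop:prune}}\label{sec:prune}

\paragraph{Choice of the motifs.}
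Take $\delta,c_2$ from Proposition~\ref{prop:turan}, applied with $\kappa\eta/3$ in place of $\eta$. Set $D=\lfloor\delta\log n\rfloor$ and $\sigma=3\cdot2^{\bar r}\exp(2(a+2)/\delta)$, and define $r$ by
\begin{equation}\label{eq:r}
(n/D)(Dq)^r=1/\sigma .
\end{equation}
Then $r=1/\alpha+o(1)$ lies in $[1+\xi,\bar r]$, and
\[
\frac1r\leq\frac{\alpha\log n-\log D}{\log n-\log D}\leq\alpha-(1-\alpha)\frac{\log D}{\log n}.
\]
By~\eqref{eq:r}, it follows that
\[
x_0=q(\sigma K)^{1/r}\leq\sigma q^{1-\chi}D^{-\chi(1-\alpha)}\leq(2\sigma/\delta)\lambda_* .
\]
So Proposition~\ref{prop:turan} applies if we take $c_3=2c_2\sigma/\delta$.

\paragraph{Dense sets in the noise.}
Call a set of $t$ nodes \emph{dense in $F$} if it spans at least $rt-a$ edges of $F$. Let $a/\xi\leq t\leq D$, so that $j=\lceil rt-a\rceil\geq t$. Since $1/n\leq 2tq\leq1$, the expected number of $t$-sets that are dense in $R$ is at most
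\[
\binom nt\Big(\frac{3t^2q}{2j}\Big)^j\leq\Big(\frac{3n}t\Big)^t(2tq)^{rt-a}
\leq n^a\big(3\cdot2^rnt^{r-1}q^r\big)^t\leq n^a\exp\big(-2(a+2)t/\delta\big).
\]
For $t=D$, this is at most $n^{-2}$. For $t<a/\xi$, there are at most $n^{a/\xi}$ sets of size $t$ in total. Set $b=a/\xi+3$. By Markov's inequality, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:noise}
\text{$R$ has no dense $D$-set, and at most $n^b$ dense $t$-sets for each $t<D$.}
\end{equation}
From now on, we assume~\eqref{eq:noise}, the event $\mathcal E$, and the conclusion of Proposition~\ref{prop:turan}. None of them depends on the corruption.

\paragraph{The search.}
Given a graph $F$ on $[n]$, set $\mathcal S_0=\{\emptyset\}$. For $t=1,\dots,D$, let $\mathcal S_t$ consist of the $t$-sets that are dense in $F$ and contain a member of $\mathcal S_{t-1}$. Stop at the first $t$ such that $|\mathcal S_t|>n^{b+5}$, or such that $t=D$ and $\mathcal S_D\neq\emptyset$, and return a uniform member of $\mathcal S_t$. If there is no such $t$, return nothing.

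Each family that is computed has at most $n^{b+6}$ members, so the search takes polynomial time on every input. It has two properties.
\begin{itemize}
\item If it returns nothing, then $F$ is motif-free. Indeed, by Proposition~\ref{prop:motif}(i), the initial segments of a copy of a motif would belong to $\mathcal S_1,\dots,\mathcal S_D$.
\item If it returns a set $S$, then $F[S]$ has an edge outside $R$ with probability at least $1-n^{-5}$. Indeed, $S$ would otherwise be dense in $R$, and~\eqref{eq:noise} applies.
\end{itemize}

\paragraph{The packing.}
Start from $\Gamma=\tG$. While the set $U$ of nodes of degree greater than $n^\kappa d$ in $\Gamma$ is non-empty, perform the following round.
\begin{enumerate}
\item Let $F$ be the set of edges of $\Gamma$ with an endpoint in $U$.
\item As long as the search on $F$ returns a set $S$, remove the edges of $F[S]$ from $F$. These edges stay in $\Gamma$.
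\item Delete from $\Gamma$ the edges that remain in $F$.
\end{enumerate}
We abort if more than $3/\kappa$ rounds, or more than $n^2$ searches in one round, are needed. With probability $1-O(n^{-3})$, every returned set spans an edge of the current $F\setminus R$. We work on this event.

By~\eqref{eq:degrees}, at the start of a round $F\setminus R$ has at most $\min\{2d|U|,\binom n2\}$ edges. This bounds the number of sets returned in the round. Each of them spans at most $D^2/2$ edges, so at most $d|U|D^2$ edges incident to $U$ survive. The next set $U'$ is contained in $U$, hence
\[
|U'|\,n^\kappa d\leq2d|U|D^2,\qquad\text{and so}\qquad|U'|\leq n^{-\kappa/2}|U| .
\]
The procedure thus ends, without aborting, after at most $2/\kappa+1\leq3/\kappa$ rounds. The edges deleted in one round form a motif-free graph, so at most $\kappa\eta md/3$ of them lie in any given $G_C$. The final graph is therefore $\eta$-faithful to every community. \qed

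\section{Proof of Proposition~\ref{prop:decode}}\label{sec:decode}

Throughout this section, $\mathcal E$ holds and $\tG$ is a $(1/2-\epsilon)$-corruption. We set $\gamma=\epsilon/100$. We first enclose most of each community in a set of size $O(m)$. We then build a list of sets that contains every community exactly. Finally, we remove the false candidates from the list.

\subsection{Localization}

Set $\ell=\lceil3/\nu\rceil$, so that $d^{\ell/3}\geq n$.

\begin{lemma}\label{lem:local}
For each $\beta\in(0,1)$ there exist $\eta(\beta)\in(0,1)$ and $T(\beta)\geq1$, depending also on $\xi$ and $\epsilon$, with the following property. Given a graph $\Gamma$ on $[n]$ with maximum degree at most $\Lambda d$, where $\Lambda\geq2$, we can compute in polynomial time $n$ sets of size at most $\Lambda^{T(\beta)}m$. If $\Gamma$ is $\eta(\beta)$-faithful to a community $C$, one of these sets contains all but at most $\beta m$ nodes of $C$.
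\end{lemma}

\begin{proof}
We may assume that $\beta\leq1/(2\ell9^\ell)$. Set $\tau=\epsilon\beta/8$ and $\eta(\beta)=2\tau$. For each node $i$, start from the set $S$ of nodes joined to $i$ by at least $(d/3)^\ell/(4m)$ walks of length $\ell$ in $\Gamma$. Then apply $\lceil2/\tau\rceil$ times the update
\[
S\leftarrow S\cup\{u:\ \deg_\Gamma(u,S)\geq\tau d\}.
\]
Initially $|S|\leq4(3\Lambda)^\ell m$, and each update multiplies $|S|$ by at most $1+\Lambda/\tau$. This gives the bound on the size.

\medskip\noindent\underline{Step 1: the initial set.}
Write $B=A_C-pJ$, so that $A_C^\ell=B^\ell+p\sum_{k=0}^{\ell-1}A_C^kJB^{\ell-1-k}$. The absolute row sums of $A_C$ and $B$ are at most $3d$. By (P2), each entry of $A_C^\ell$ is at most
\begin{equation}\label{eq:walks}
d^{2\ell/3}+\ell p(3d)^{\ell-1}\leq\ell3^\ell d^\ell/m .
\end{equation}
By~\eqref{eq:degrees} and faithfulness, $\Gamma\cap G_C$ has average degree at least $d/3$ on $C$. The Blakley--Roy inequality~\cite{BR} states that a graph with $k$ nodes and average degree $\bar d$ has at least $k\bar d^{\,\ell}$ walks of length $\ell$. So at least $(d/3)^\ell$ such walks in $\Gamma\cap G_C$ start from some $i\in C$. As $|C|\leq2m$, at least half of them end in the initial set $S$ of $i$. By~\eqref{eq:walks}, $|S\cap C|\geq m/(2\ell9^\ell)\geq\beta m$.

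\medskip\noindent\underline{Step 2: the updates.}
Suppose that $|C\setminus S|>\beta m$, and let $s\geq\beta m$ be the size of the smaller of $C\cap S$ and $C\setminus S$. By~\eqref{eq:mixing}, $G$ has at least $sd/2-o(md)$ edges between these two sets. The adversary deleted at most $(1/2-\epsilon)sd$ of them. Hence $\Gamma\cap G_C$ has at least
\[
\epsilon\beta md-2\tau md-o(md)\geq4\tau md
\]
edges between them. The nodes of $C\setminus S$ that do not join $S$ carry at most $2\tau md$ of these edges, and the others carry at most $2d$ each. So the update adds at least $\tau m$ nodes of $C$. This cannot happen $\lceil2/\tau\rceil$ times.
\end{proof}

We apply the lemma twice. Set $\beta=\epsilon\gamma/60$ and $\beta'=\eta(\beta)/2$. The constants of Proposition~\ref{prop:decode} are
\[
\eta=\eta(\beta')\qquad\text{and}\qquad\kappa=\nu/(3T(\beta')).
\]
The first application, to $\Gamma$ with parameter $\beta'$, gives $n$ sets $S$ of size at most $n^{\nu/3}m$. For each of them, let $\Gamma_S$ be $\tG[S]$ with all edges at nodes of degree greater than $3d$ removed. By~\eqref{eq:degrees}, such a node has more than $d$ neighbours in $R[S]$. By (P3) and~\eqref{eq:nu}, the number of these nodes is at most
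\[
2e_R(S)/d\leq6q|S|^2/d+12|S|\log(n)/d=o(m).
\]
So if $|C\setminus S|\leq\beta'm$, then $\Gamma_S$ is $2\beta'$-faithful to $C$. We now apply the lemma to each $\Gamma_S$, with parameter $\beta$ and $\Lambda=3$. We obtain $n^2$ sets of size at most $\Lambda_0m$, where $\Lambda_0=3^{T(\beta)}$ is a constant. Each community has all but at most $\beta m$ of its nodes in one of them.

\subsection{Listing the communities}

The adversary can give $\tG[S]$ many large eigenvalues, for instance by planting cliques. We remove most of them with a convex program, and then use subspace enumeration~\cite{Kolla,ABS}.

\begin{lemma}\label{lem:spectral}
Given $S$ with $|S|\leq\Lambda_0m$, we can compute in polynomial time $O(1)$ sets with the following property. For each community $C$ with $|C\setminus S|\leq\beta m$, one of these sets $X$ satisfies $|X\triangle C|\leq\gamma m$.
\end{lemma}

\begin{proof}
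Let $\widetilde A$ be the adjacency matrix of $\tG[S]$. By~\eqref{eq:degrees} and (P3), its entries sum to at most $3\Lambda_0md$. For a symmetric matrix $W$, let $\|W\|_{2\ell}=(\operatorname{tr}W^{2\ell})^{1/(2\ell)}$ be the Schatten norm. On matrices with non-negative entries, it is non-decreasing in each entry. Consider the convex function
\[
\Phi(W)=\sum_{i,j}(\widetilde A_{ij}-W_{ij})+\beta m\|W\|_{2\ell}
\]
on symmetric matrices with $0\leq W_{ij}\leq\widetilde A_{ij}$. By the ellipsoid method, compute a matrix $W$ that minimizes $\Phi$ up to an additive error $\beta md$. Comparing with the zero matrix gives $\|W\|_{2\ell}\leq4\Lambda_0d/\beta$.

Let $V$ be spanned by the eigenvectors of $W$ whose eigenvalue has modulus at least $\beta d$. Then $\dim V\leq(4\Lambda_0/\beta^2)^{2\ell}$. Hence a grid with $O(1)$ points forms a $\beta d\sqrt m$-net of the ball of radius $4\Lambda_0d\sqrt{2m}/\beta$ in $V$. For each point $h$ of this net, we output $\{u\in S:h(u)\geq d/2\}$.

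\medskip\noindent\underline{Step 1: $W$ retains the community.}
Let $M$ be the adjacency matrix of $G_C[C\cap S]$, padded with zeros. By monotonicity and (P2),
\[
\|M\|_{2\ell}\leq\|A_C\|_{2\ell}\leq p|C|+n^{1/(2\ell)}d^{2/3}\leq2d .
\]
The entrywise maximum $W'$ of $W$ and $M$ is feasible, and $\|W'\|_{2\ell}\leq\|W+M\|_{2\ell}\leq\|W\|_{2\ell}+2d$. From $\Phi(W)\leq\Phi(W')+\beta md$, we get
\[
\sum_{i,j}(M_{ij}-W_{ij})_+\leq3\beta md .
\]

\noindent\underline{Step 2: thresholding.}
Let $f=W\mathbf 1_{C\cap S}$. For $u\in S\setminus C$, \eqref{eq:degrees} gives $f(u)\leq(1-\epsilon)d/2$. For $u\in C\cap S$, we have
\[
f(u)\geq\deg_{G_C}(u,C)-\Big[\deg_G(u,C\setminus S)+\sum_j(M_{uj}-W_{uj})_+\Big].
\]
The brackets sum to at most $5\beta md$, so at most $20\beta m/\epsilon$ of them exceed $\epsilon d/4$. All the other nodes of $C\cap S$ satisfy $f(u)\geq(1+\epsilon)d/2$.

The vector $f$ is within $\beta d\sqrt{2m}$ of its projection on $V$, and this projection lies in the ball above. So some point $h$ of the net has $\|h-f\|\leq3\beta d\sqrt m$. At most $36\beta^2m/\epsilon^2$ nodes then have $|h(u)-f(u)|\geq\epsilon d/2$. The set $X$ given by $h$ satisfies
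\[
|X\triangle C|\leq(\beta+20\beta/\epsilon+36\beta^2/\epsilon^2)m\leq60\beta m/\epsilon=\gamma m .\qedhere
\]
\end{proof}

The remaining errors are corrected by repeated voting, a standard refinement step in the SBM~\cite{Abbe}.

\begin{lemma}\label{lem:vote}
Let $|X\triangle C|\leq\gamma m$ and $X^+=\{u\in[n]:\deg_{\tG}(u,X)\geq d/2\}$. Then $|X^+\triangle C|\leq|X\triangle C|/2$.
\end{lemma}

\begin{proof}
Set $Q=X\triangle C$. By~\eqref{eq:degrees}, (P1) and the bound on insertions,
\begin{align*}
\deg_{\tG}(u,X)&\geq(\tfrac12+\epsilon-o(1))d-\deg_G(u,Q)&&\text{for }u\in C,\\
\deg_{\tG}(u,X)&\leq(\tfrac12-\epsilon+o(1))d+\deg_G(u,Q)&&\text{for }u\notin C.
\end{align*}
So each $u\in X^+\triangle C$ has $\deg_G(u,Q)\geq\epsilon d/2$. This settles the case $Q=\emptyset$. Otherwise, if the claim fails, choose $Q'\subset X^+\triangle C$ with $|Q|/2<|Q'|\leq|Q|$. Then $e_G(Q\cup Q')\geq\epsilon d|Q'|/4$. But $|Q\cup Q'|\leq\min\{3|Q'|,2\gamma m\}$, so (P3) gives $e_G(Q\cup Q')\leq(18\gamma+o(1))d|Q'|$. This is a contradiction, since $18\gamma<\epsilon/4$.
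\end{proof}

We apply Lemma~\ref{lem:spectral} to each of the $n^2$ sets, and iterate $X\mapsto X^+$ on each output $\lceil\log_2n\rceil+1$ times. The result is a list of $O(n^2)$ sets that contains every community.

\subsection{Selecting the communities}

Call a set $X$ \emph{admissible} if $|X|\leq(1+\epsilon)m$ and $\tG[X]$ has minimum degree at least $d/2$. Communities are admissible. Other sets can be admissible too, and can even be denser than every community. We therefore compare the candidates in pairs.

\begin{lemma}\label{lem:duel}
Let $X$ be admissible, let $C$ be a community, and set $I=X\cap C$. If $0<|I|\leq(1+\epsilon)m/2$, then
\[
e_{\tG}(I,C\setminus X)>e_{\tG}(I,X\setminus C).
\]
\end{lemma}

\begin{proof}
At most $2/\gamma$ communities have $\gamma m$ or more nodes in $X$. Let $Q$ be the part of $X$ outside these communities. Each $u\in Q$ has $\deg_G(u,X)\geq\epsilon d$, so $\deg_G(u,Q)\geq(\epsilon-o(1))d$ by (P1). Together with (P3), this gives
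\[
(\epsilon/2-o(1))d|Q|\leq e_G(Q)=e_R(Q)+\sum_{C'\in\mathcal C^*}e_G(Q\cap C')\leq(3\gamma+o(1))d|Q| .
\]
Hence $Q=\emptyset$. In particular $|I|\geq\gamma m$, and $X$ meets at most $2/\gamma$ communities. By (P1) and~\eqref{eq:mixing},
\[
e_G(I,X\setminus C)=o(d|I|)\qquad\text{and}\qquad e_G(I,C\setminus X)\geq\Big(\frac{1-\epsilon}2-o(1)\Big)d|I| .
\]
Consider the second count minus the first. A charged change at a node of $I$ lowers this difference by at most one, and no other change lowers it. There are at most $(1/2-\epsilon)d|I|$ such changes. In $\tG$, the difference is thus at least $(\epsilon/2-o(1))d|I|>0$.
\end{proof}

Remove the non-admissible sets from the list. For two remaining sets $X,X'$ with intersection $I$, say that $X'$ \emph{beats} $X$ if
\[
0<|I|\leq(1+\epsilon)m/2\qquad\text{and}\qquad e_{\tG}(I,X'\setminus X)>e_{\tG}(I,X\setminus X').
\]
By Lemma~\ref{lem:duel}, no community is beaten. If $X$ meets two or more communities, one of these intersections has size at most $|X|/2\leq(1+\epsilon)m/2$, and the corresponding community beats $X$. So the unbeaten sets include all the communities, and each unbeaten set lies inside a community. The algorithm returns the unbeaten sets that are maximal for inclusion, and these form $\mathcal C^*$. \qed

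\end{document}
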